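\documentclass[11pt, a4paper]{article}
\usepackage{times}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{dsfont}
\usepackage{microtype}
\usepackage{environ}
\usepackage{xspace}
\usepackage[ruled, vlined, linesnumbered]{algorithm2e}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{observation}[thrm]{Observation}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{fact}[thrm]{Fact}

\NewEnviron{cproblem}[1]{%
\begin{center}\fbox{\parbox{4.8in}{%
    {\centering\scshape #1\par}%
    \parskip=1ex
    \everypar{\hangindent=1em}%
    \BODY
}}\end{center}}

\newcommand{\ones}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FFF}{\mathcal{F}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\VAL}{VAL}
\newcommand{\MMI}{\textsc{Max-Min-Increment}\xspace}

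\begin{document}

\title{Maximizing Influence on Top of an Unknown Seed Set:\\ A Tight Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner selects $k$ seed users in a social network in which an unknown set $T$ of users is going to spread the same information anyway. The planner wants to reach as many \emph{additional} users as possible. Becker, D'Angelo and Gilbert modeled this task by the Group Shapley value, which prescribes a distribution for $T$, and found the resulting problem very hard to approximate. We assume no distribution: $T$ is any set of at most $m$ users, fixed before the planner's random choices.

We show that the approximation threshold of this problem is $1-e^{-k/(k+m)}$. In the Triggering model, a randomized polynomial-time algorithm attains this ratio in expectation, up to arbitrarily small multiplicative and additive errors. It does so for all $T$ at once, against an optimal planner who knows $T$. Conversely, for each fixed rational value of $k/(k+m)$ and unless $\mathrm{NP}=\mathrm{RP}$, no better ratio is achievable in the Independent Cascade model, even against the best planner who does \emph{not} know $T$. When $m$ is unknown as well, a single integral inequality determines, in the same sense, which ratios are achievable simultaneously. Finally, a constant ratio requires $\Omega(m\log n)$ seeds on $n$ nodes, instead of $k+m$, both for deterministic polynomial-time algorithms (unless $\mathrm{P}=\mathrm{NP}$) and for algorithms making polynomially many value queries in the general submodular threshold model.
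\end{abstract}

\section{INTRODUCTION}
In influence maximization, one looks for a set $S$ of $k$ seed nodes that maximizes the expected number $\sigma(S)$ of nodes reached by a diffusion process. In the Independent Cascade model the approximability of this problem is settled: the ratio $1-1/e-\epsilon$ is achievable, and $1-1/e+\epsilon$ is NP-hard~\cite{KKT15,Fei98}.

Campaigns, however, rarely start from nothing. Some set $T$ of users typically knows the message already and will pass it on without being asked. What the planner's budget buys is then the \emph{increment}
\[
  \sigma(S\mid T):=\sigma(S\cup T)-\sigma(T).
\]
Becker, D'Angelo and Gilbert~\cite{BDG20} asked how to choose $S$ when the identity of the users in $T$ is unknown. They proposed to maximize the Group Shapley value of $S$. This is the expected increment when $T$ is a uniformly random subset of $V\setminus S$ of uniformly random size. They gave a $(\frac{1-1/e}{k}-\epsilon)$-approximation and proved that the problem is, up to a constant factor, at least as hard to approximate as \textsc{Densest-$k$-Subgraph}.

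This model makes two assumptions about $T$: all users are equally likely to belong to it, and it never meets $S$. A planner who knows nothing about $T$ cannot rely on either. The users who are already informed may well be the influential ones that the planner would like to select. In this paper we return to the original question and ask what can be guaranteed for \emph{every} $T$.

There are reasons to expect a negative answer. Every fixed set $S$ has increment zero against $T=S$, so the planner has to randomize. There are exponentially many sets $T$ to guard against, and deciding whether one of them leaves any increment at all is as hard as \textsc{Set-Cover}. Moreover, the increment can be tiny compared with $\sigma(T)$, in which case a constant-factor approximation of the total spread says nothing about it. Nevertheless, the problem has an exact approximation threshold, and a simple algorithm attains it.

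\paragraph{Our contribution.}
Our algorithms work in the Triggering model, which contains the Independent Cascade and Linear Threshold models. Their guarantees hold in expectation, for sets $T$ that do not depend on the algorithm's random choices. They lose a factor $1-\epsilon$ and an additive term $\delta$, in time polynomial in $1/\epsilon$ and $1/\delta$.
\begin{enumerate}
\item With $k$ seeds, we obtain a fraction $1-e^{-k/(k+m)}$ of $\max_{|O|\le k}\sigma(O\mid T)$, simultaneously for all $T$ with $|T|\le m$ (Theorem~\ref{thm: algorithm}). With $k+m$ seeds the fraction is $1-1/e$. Thus, in polynomial time, $m$ additional seeds give the same worst-case guarantee as being told $T$. Half of the guarantee extends to sets $T$ of any size whose spread is at most that of the best $m$ seeds.
\item For each fixed rational value of $k/(k+m)$, the ratio is optimal in the Independent Cascade model unless $\mathrm{NP}=\mathrm{RP}$. This holds even against a much weaker benchmark, the worst-case increment of the best randomized strategy that does not know $T$ (Theorem~\ref{thm: hardness}).
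\item Suppose that no bound on $|T|$ is known, and that we want a fraction $r(|O\cup T|/k)$ of $\sigma(O\mid T)$ for all $O$ and $T$, where $r$ is a fixed non-increasing, efficiently computable function. This is achievable if
\begin{equation}\label{eq: integral}
  \int_0^\infty \ln\frac{1}{1-r(u)}\,du\le 1,
\end{equation}
and otherwise it is not, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems~\ref{thm: profile} and~\ref{thm: profile hardness}). The classical bound $1-1/e$ is the case in which $r$ is constant on $(0,1]$ and zero afterwards.
\item The standard approach, which combines a deterministic greedy rule with submodularity, cannot give these results. Deterministic polynomial-time algorithms need $\Omega(m\log n)$ seeds for any constant ratio, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm: deterministic}). So do randomized algorithms that make polynomially many value queries in the general submodular threshold model, for $m$ between a large constant and a small power of $n$ (Theorem~\ref{thm: oracle}).
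\end{enumerate}
These results concern the question that motivates~\cite{BDG20}. They do not change the approximability of the Group Shapley objective itself.

\section{RELATED WORK}
Kempe, Kleinberg and Tardos~\cite{KKT15} showed that $\sigma$ is submodular in the Triggering model, so that the analysis of the greedy algorithm~\cite{NWF78} applies. Mossel and Roch~\cite{MR10} extended submodularity to all threshold models with submodular local functions. Fast algorithms rest on the reverse reachable sets of Borgs et al.~\cite{BBCL14}; see~\cite{Sed26,Zha26} for recent running times. With a logarithmic factor more seeds, the greedy algorithm matches the optimal spread up to a small additive error~\cite{GBLV10}. This yields the ratio $\Omega(k/((k+m)\log n))$ for our problem, see Section~\ref{subsec: oracle}. We know of no better guarantee in the literature.

Chen and Teng~\cite{CT17} measured the importance of a node by its Shapley value with respect to $\sigma$. Becker et al.~\cite{BDG20} extended this measure to groups. In a follow-up paper~\cite{BDG21}, they studied both the total spread and the increment for several distributions of co-existing seeds. In all of these works the distribution of $T$ is given.

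In robust influence maximization, the uncertainty concerns the diffusion parameters~\cite{CLTZZ16,HK16}. In deletion-robust submodular maximization, an adversary removes part of the solution~\cite{OSU18}. Randomized strategies against an explicit list of submodular objectives can be computed by multiplicative weights over that list~\cite{KRG11}, but in our problem the list has $\binom{n}{m}$ entries.

The closest prior-free model is the addition-robust problem of D\"utting et al.~\cite{DFLNSZ25}, in which an arbitrary unknown set of future elements joins the solution. With unlimited computation, the optimal ratios there are $3/4$ for coverage functions and $2/3$ for monotone submodular functions. Fu, Zhang and Tao~\cite{FZT26} established a barrier of $2-\sqrt2$ for polynomially many queries in the associated online problem. These guarantees count the value of the unknown set towards the solution, so they give no multiplicative bound on the increment. D\"utting et al.\ also hedge by subsampling a solution that is too large, an idea that we use as well. Trading information for a few more resources is in the spirit of Bulow and Klemperer~\cite{BK96}. Akbarpour, Malladi and Saberi~\cite{AMS18} studied such a trade for seeding without knowledge of the network.

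\section{PRELIMINARIES}
We write $[n]=\{1,\ldots,n\}$ and $u^+=\max\{u,0\}$. For a vector $x\in\RR^V_{\ge0}$ and a set $R\subseteq V$, we let $x(R)=\sum_{v\in R}x_v$.

\subsection{Influence Maximization}
An instance consists of a directed graph $G=(V,E)$ on $n\ge2$ nodes and a diffusion model.

\paragraph{The Triggering Model.}
Each node independently draws a subset of its in-neighbors, and the arcs coming from this subset are declared live. We assume that these draws take polynomial time. The spread $\sigma(A)$ is the expected number of nodes reachable from $A$ along live arcs, including $A$ itself. In the \emph{Independent Cascade} (IC) model, each arc is live independently with a given probability.

\paragraph{Reverse Reachable (RR) Sets.}
A random RR set $R$ consists of all nodes from which a uniformly random root is reachable along live arcs. Our algorithms access the network only through RR sets.
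\begin{fact}[\cite{BBCL14,BDG20}]\label{fact: rr}
For all $S,T\subseteq V$, we have $\sigma(S\mid T)=n\cdot\Pr_R[R\cap S\ne\emptyset\land R\cap T=\emptyset]$.
\end{fact}

\paragraph{The Submodular Threshold Model.}
This more general model appears only in Section~\ref{subsec: oracle}. Each node $v$ has a monotone submodular function $f_v$ from sets of its in-neighbors to $[0,1]$, with $f_v(\emptyset)=0$. It also has an independent uniform threshold in $(0,1]$. The node becomes active once the value of $f_v$ on its active in-neighbors reaches the threshold. The spread $\sigma$ is again monotone and submodular~\cite{MR10}.

\subsection{Seeding Against an Unknown Set}
A \emph{lottery} is a probability distribution over seed sets. We identify a randomized algorithm with the distribution of its output. The set $T$ may depend on the instance and on the lottery, but not on the outcome of the draw. All budgets are integers of size at most $n$.
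\begin{cproblem}{\MMI}
Input: Influence maximization instance, integers $k\ge1$ and $m\ge0$.

Find: Lottery over sets $S$ with $|S|\le k$, maximizing $\min_{|T|\le m}\E_S[\sigma(S\mid T)]$.
\end{cproblem}
We denote the optimal value by $\VAL$. A planner who knows $T$ obtains
\[
  \OPT_k(T):=\max_{|O|\le k}\sigma(O\mid T),
\]
and $\OPT_k(T)\ge\VAL$ whenever $|T|\le m$. Our algorithm will compete with $\OPT_k(T)$, while the matching hardness result will hold already for $\VAL$. With unlimited computation, the comparison with $\OPT_k(T)$ is easy.

\begin{observation}[Unlimited Computation]\label{obs: existence}
Let $\sigma$ be monotone and submodular, let $k+m\le n$, and let $A$ maximize $\sigma$ among the sets of size $k+m$. Then $\sigma(A\mid T)\ge\OPT_k(T)$ whenever $|T|\le m$. A uniformly random $k$-subset $S$ of $A$ satisfies $\E[\sigma(S\mid T)]\ge\frac{k}{k+m}\OPT_k(T)$, and in general no lottery has a better ratio.
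\end{observation}
\begin{proof}
If $|O|\le k$, then $\sigma(A\mid T)\ge\sigma(A)-\sigma(T)\ge\sigma(O\cup T)-\sigma(T)$. By submodularity of $\sigma(\cdot\mid T)$, a random $k$-subset retains in expectation a fraction $k/(k+m)$ of this value. For tightness, take $k+m$ isolated nodes and a uniformly random $T$ of size $m$. Then $\OPT_k(T)=k$, while every set of at most $k$ seeds has expected increment at most $k^2/(k+m)$.
\end{proof}
This argument breaks down if $A$ is only approximately optimal, since $\sigma(A)-\sigma(T)$ may then be negative. We will therefore subtract $\sigma(T)$ from the value of a \emph{fractional} solution, which can be made as good as every integral one. Rounding comes afterwards. It loses the same factor on every single RR set, and hence also on those that $T$ misses.

\section{ONE FRACTIONAL SOLUTION FOR ALL UNKNOWN SETS}
For $x\in\RR_{\ge0}^V$ and $T\subseteq V$, define
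\[
  L(x\mid T):=n\cdot\E_R\big[\min\{1,x(R)\}\cdot\ones_{R\cap T=\emptyset}\big]
  \qquad\text{and}\qquad L(x):=L(x\mid\emptyset).
\]
The function $L$ is the usual relaxation of coverage~\cite{AS04}, and $L(\cdot\mid T)$ is concave and non-negative. The RR sets that meet $T$ contribute at most $\sigma(T)$ to $L(x)$. Hence
\begin{equation}\label{eq: subtract}
  L(x\mid T)\ge L(x)-\sigma(T).
\end{equation}
Algorithm~\ref{alg: weights} computes a good vector $x$ in one pass over a stream of RR sets. Whenever a set has too little weight, the weights of its members are increased. This is the reweighting rule of Clarkson~\cite{Cla95} and of Br\"onnimann and Goodrich~\cite{BG95}. We apply it to random sets, which need not have a small hitting set.

\begin{algorithm}[ht]
\caption{Fractional seed set}\label{alg: weights}
\Input{Integer $s\ge1$, $\epsilon\in(0,1)$, $\delta>0$}
$\theta\gets\lceil 2ns\ln n/(\epsilon\delta)\rceil$ and $w_v\gets1$ for all $v\in V$\;
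\For{$i=1,\ldots,\theta$}{
  $y_i\gets w/w(V)$ and $x_i\gets(1+\epsilon)s\cdot y_i$\;
  draw a fresh RR set $R_i$\;
  \lIf{$x_i(R_i)<1$}{$w_v\gets(1+\epsilon)w_v$ for all $v\in R_i$}
}
\Return $x:=x_i$ for a uniformly random $i\in[\theta]$\;
\end{algorithm}

The output always satisfies $x(V)=(1+\epsilon)s$. In the next lemma, $\lambda$ plays the role of the price of one seed.

\begin{lemma}[Price of a Seed]\label{lem: price}
There is a number $\lambda\ge0$ such that the output $x$ of Algorithm~\ref{alg: weights} satisfies, for all $B,T\subseteq V$,
\begin{align}
  \E[L(x)]&\ge\sigma(B)+\lambda(s-|B|)-\delta|B|/s,\label{eq: price 1}\\
  \E[L(x\mid T)]&\ge\sigma(B\mid T)-\lambda|B|-\delta|B|/s.\label{eq: price 2}
\end{align}
\end{lemma}
\begin{proof}
Call round $i$ \emph{active} if $x_i(R_i)<1$. Let $P$ be the sum of $y_i(R_i)$ over the active rounds, and let $N_v$ be the number of active rounds with $v\in R_i$. An active round multiplies $w(V)$ by $1+\epsilon y_i(R_i)\le e^{\epsilon y_i(R_i)}$. Comparing the final values of $w_v$ and $w(V)$ gives $(1+\epsilon)^{N_v}\le ne^{\epsilon P}$. Since $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$, we get $N_v\le(1+\epsilon)(P+\epsilon^{-1}\ln n)$. Set $\lambda:=(1+\epsilon)\frac n\theta\E[P]$. By the choice of $\theta$,
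\begin{equation}\label{eq: load}
  \frac n\theta\,\E[N_v]\le\lambda+\frac\delta s\qquad\text{for all }v\in V.
\end{equation}
Let $\Delta_i:=\min\{1,x_i(R_i)\}-\ones_{R_i\cap B\ne\emptyset}$. As $R_i$ is independent of $x_i$, Fact~\ref{fact: rr} gives
\[
  \E[L(x\mid T)]-\sigma(B\mid T)=\frac n\theta\,\E\Big[\sum_{i=1}^\theta\Delta_i\cdot\ones_{R_i\cap T=\emptyset}\Big].
\]
In an inactive round $\Delta_i\ge0$, and in an active round $\Delta_i\ge(1+\epsilon)s\,y_i(R_i)-|R_i\cap B|$. For $T=\emptyset$, the sum is thus at least $(1+\epsilon)sP-\sum_{v\in B}N_v$. For arbitrary $T$, it is at least $-\sum_{v\in B}N_v$. Together with~\eqref{eq: load}, these two bounds give~\eqref{eq: price 1} and~\eqref{eq: price 2}.
\end{proof}

Applying~\eqref{eq: price 1} to $B=O\cup T$ and using~\eqref{eq: subtract}, we obtain for all $O,T\subseteq V$ that
\begin{equation}\label{eq: key}
  \E[L(x\mid T)]\ge\sigma(O\mid T)+\lambda\big(s-|O\cup T|\big)-\delta\,|O\cup T|/s.
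\end{equation}
In particular, $\E[L(x\mid T)]\ge\sigma(O\mid T)-\delta$ whenever $|O\cup T|\le s$, although the algorithm never considers any set $T$.

\section{FINDING LOTTERIES OF LARGE INCREMENT}
Let $z\in\RR^V_{\ge0}$ satisfy $z(V)\le b$. To \emph{sample $b$ seeds from $z$}, we make $b$ independent draws. Each draw returns node $v$ with probability $z_v/b$, and nothing with the remaining probability.

\begin{lemma}[Rounding]\label{lem: rounding}
Let $S$ be obtained by sampling $b$ seeds from $z$. If $z\ge\frac{c}{1+\epsilon}\,x$ in every coordinate, where $c\ge0$ and $x\in\RR^V_{\ge0}$, then $\E[\sigma(S\mid T)]\ge(1-\epsilon)(1-e^{-c})L(x\mid T)$ for all $T\subseteq V$.
\end{lemma}
\begin{proof}
Fix $R\subseteq V$ and let $u:=\min\{1,x(R)\}/(1+\epsilon)\in[0,1]$. Then
\[
  \Pr[S\cap R\ne\emptyset]=1-(1-z(R)/b)^b\ge1-e^{-cu}\ge(1-e^{-c})u,
\]
where the last step uses concavity. Multiply by $n\cdot\ones_{R\cap T=\emptyset}$, average over a random RR set $R$, and use Fact~\ref{fact: rr} and $1/(1+\epsilon)\ge1-\epsilon$.
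\end{proof}

\paragraph{Approximation Algorithm.}
We allow the number $b$ of seeds of the algorithm to differ from the budget $k$ of the benchmark.

\begin{thrm}\label{thm: algorithm}
Let $b,k\ge1$, $m\ge0$, $\epsilon\in(0,1)$ and $\delta>0$, and let $\rho:=(1-\epsilon)(1-e^{-b/(k+m)})$. In the Triggering model, using $\lceil2n(k+m)\ln n/(\epsilon\delta)\rceil$ RR sets and time polynomial in the input size, $1/\epsilon$ and $1/\delta$, we can draw a set $S$ of at most $b$ seeds with the following properties.
\begin{enumerate}
\item[(1)] For every $T$ with $|T|\le m$, we have $\E[\sigma(S\mid T)]\ge\rho\,(\OPT_k(T)-\delta)$.
\item[(2)] For every random set $T$ that is independent of $S$ and satisfies $\E[|T|]\le m$, we have $\E[\sigma(S\mid T)]\ge\rho\,(\E[\OPT_k(T)]-\delta)$.
\item[(3)] For every $T$ of any size with $\sigma(T)\le\max_{|B|\le m}\sigma(B)$, we have $\E[\sigma(S\mid T)]\ge\frac\rho2\,(\OPT_k(T)-\delta)$.
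\end{enumerate}
In particular, for $b=k$ the lottery has value at least $(1-\epsilon)(1-e^{-k/(k+m)})(\VAL-\delta)$ for \MMI.
\end{thrm}
\begin{proof}
Run Algorithm~\ref{alg: weights} with $s=k+m$, and sample $b$ seeds from $z=\frac{b}{(1+\epsilon)s}x$. Lemma~\ref{lem: rounding} with $c=b/s$ gives $\E[\sigma(S\mid T)]\ge\rho\,\E[L(x\mid T)]$ for every $T$. Let $O_T$ be a set attaining $\OPT_k(T)$.

For (2), apply~\eqref{eq: key} to $O_T$ and $T$, and average over $T$. Since $\E[|O_T\cup T|]\le s$ and $\lambda\ge0$, the right-hand side has expectation at least $\E[\OPT_k(T)]-\delta$. Statement (1) is a special case.

For (3), choose $B$ with $|B|\le m$ and $\sigma(B)\ge\sigma(T)$. By~\eqref{eq: subtract} and~\eqref{eq: price 1},
\[
  \E[L(x\mid T)]\ge\lambda k-\delta m/s.
\]
By~\eqref{eq: price 2} applied to $O_T$,
\[
  \E[L(x\mid T)]\ge\OPT_k(T)-\lambda k-\delta k/s.
\]
Adding the two inequalities gives $2\,\E[L(x\mid T)]\ge\OPT_k(T)-\delta$.
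\end{proof}

The error $\delta$ is measured in users. For $\delta=\epsilon$, the algorithm uses $O(n(k+m)\epsilon^{-2}\log n)$ RR sets, and the guarantee is purely multiplicative for every $T$ that leaves an increment of at least one user.

Partial knowledge can be incorporated as well. Suppose that, besides $T$, there is a background set $T_0$ of any size, drawn from a known and efficiently samplable distribution that does not depend on $S$. Replace each RR set by $\emptyset$ if it meets an independent sample of $T_0$. Then Fact~\ref{fact: rr} holds for the function $A\mapsto\E[\sigma(A\mid T_0)]$. Our proofs use nothing else about $\sigma$, so Theorem~\ref{thm: algorithm} holds for this function too, with $m$ bounding only the unknown part.

\paragraph{Unknown Sets of Unknown Size.}
If no bound $m$ is available, the planner has to divide the budget among the possible sizes. The next theorem gives the exchange rate: ratio $1-e^{-\Lambda}$ at one size costs $\Lambda$ seeds.

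\begin{thrm}\label{thm: profile}
Let $\epsilon\in(0,1)$ and $\delta>0$, and let rationals $\Lambda_1\ge\dots\ge\Lambda_n\ge0$ with $\sum_s\Lambda_s\le k$ be given. In the Triggering model, in time polynomial in the input size, $1/\epsilon$ and $1/\delta$, we can draw a set $S$ of at most $k$ seeds such that
\[
  \E[\sigma(S\mid T)]\ge(1-\epsilon)\big(1-e^{-\Lambda_{|O\cup T|}}\big)\big(\sigma(O\mid T)-\delta\big)
  \qquad\text{for all }T\text{ and all }O\ne\emptyset.
\]
\end{thrm}
\begin{proof}
Let $\mu_s:=\Lambda_s-\Lambda_{s+1}\ge0$, where $\Lambda_{n+1}=0$. For each $s\in[n]$, let $x^s$ be the output of Algorithm~\ref{alg: weights} with parameter $s$. The vector $z:=\frac1{1+\epsilon}\sum_s\mu_sx^s$ satisfies $z(V)=\sum_ss\mu_s=\sum_s\Lambda_s\le k$. We sample $k$ seeds from $z$.

Fix $O$ and $T$, and let $\ell:=|O\cup T|$. We may assume $\Lambda_\ell>0$. The vector $\bar x:=\sum_{s\ge\ell}(\mu_s/\Lambda_\ell)x^s$ is a convex combination of $x^\ell,\ldots,x^n$. Concavity of $L(\cdot\mid T)$ and~\eqref{eq: key} give $\E[L(\bar x\mid T)]\ge\sigma(O\mid T)-\delta$. Since $z\ge\frac{\Lambda_\ell}{1+\epsilon}\bar x$, Lemma~\ref{lem: rounding} completes the proof.
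\end{proof}

Let $r:(0,\infty)\to[0,1)$ be non-increasing and satisfy~\eqref{eq: integral}. Then the numbers $\Lambda_s=\ln\frac1{1-r(s/k)}$ sum to at most $k$. We thus obtain the ratio $(1-\epsilon)\,r(|O\cup T|/k)$, where the error from rounding the $\Lambda_s$ down is absorbed in $\epsilon$. For a concrete example, take $1/\Lambda_s=(1+s/k)(1+\ln(1+s/k))^2$. This choice is feasible because $\int_1^\infty\frac{du}{u(1+\ln u)^2}=1$. It gives a single lottery whose ratio against $\OPT_k(T)-\delta$ is
\[
  \Omega\Big(\frac{k}{(k+|T|)\ln^2(2+|T|/k)}\Big)\qquad\text{for every }T\subseteq V.
\]

\section{HARDNESS OF APPROXIMATION}
We first show that Theorems~\ref{thm: algorithm} and~\ref{thm: profile} are tight. We then show that they depend on both randomization and the structure of the Triggering model. All lower bounds allow the algorithm an additive error of one user.

\paragraph{Covering networks.}
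The first three reductions produce IC instances of the following form. There are \emph{set nodes} and weighted \emph{elements}, and each element is \emph{covered} by some of the set nodes. An element of weight $W$ is represented by $W$ sink nodes. Each of these sinks has an arc of probability $1$ from every set node that covers the element, and there are no other arcs. Thus $\sigma(S\mid T)$ is at most $|S|$ plus the total weight of the elements that are covered by a set node of $S$ and by none of $T$.

We use Feige's theorem on maximum coverage~\cite{Fei98} in the form given by Feige, Lov\'asz and Tetali~\cite{FLT04}.\footnote{There it is phrased dually, for regular uniform hypergraphs, with $(1-1/t)^\ell$ in place of $e^{-\ell/t}$, and for $\ell\le c_0t$ with an arbitrary constant $c_0$. Our form follows because the bound is trivial for $\ell\ge t\ln(1/\eta)$, and because instances with bounded $t$ can be decided by enumeration.}
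\begin{fact}\label{fact: feige}
For every $\eta>0$, a polynomial-time reduction maps each CNF formula $\varphi$ to a universe $U$, an integer $t$ and a family $\FFF$ of subsets of $U$, each of size $|U|/t$, with the following properties.
\begin{enumerate}
\item If $\varphi$ is satisfiable, then some $t$ sets of $\FFF$ cover $U$. We call them a \emph{perfect cover}.
\item Otherwise, for every $\ell\ge0$, any $\ell$ sets of $\FFF$ cover at most a fraction $1-e^{-\ell/t}+\eta$ of $U$.
\end{enumerate}
\end{fact}
By concavity of $1-e^{-u}$, these properties are preserved if we take several disjoint copies of $(U,\FFF)$ and multiply $t$ by their number. We may therefore assume that $t$ exceeds any given polynomial in the size of $\varphi$.

\subsection{The Threshold for Max-Min-Increment}
\begin{thrm}\label{thm: hardness}
Fix a rational $\beta\in(0,1]$ and $\epsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, on all IC instances with $k/(k+m)=\beta$, a set $S$ of at most $k$ seeds with
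\[
  \min_{|T|\le m}\E[\sigma(S\mid T)]\ge(1-e^{-\beta}+\epsilon)(\VAL-1).
\]
\end{thrm}
For $\beta=1$ we have $m=0$, and this is the hardness of influence maximization~\cite{Fei98,KKT15}. So let $\beta=a/q$ with integers $1\le a<q$. Suppose that an algorithm with ratio $\alpha:=1-e^{-\beta}+\epsilon$ exists. By decreasing $\epsilon$, we may assume $\alpha\le1$. Fix a rational $\eta\in(0,\epsilon/7]$.

The difficulty is that the benchmark does not know $T$ either. We overcome it by forcing the adversary's hand. Elements of very large weight will make every sensible choice of $T$ encode the unique satisfying assignment of a formula. The optimal lottery can then predict which part of the network $T$ leaves uncovered. An efficient algorithm that makes this prediction better than chance can be used to find the assignment.

\paragraph{The reduction.}
Let $\varphi$ be a CNF formula on $N$ variables with at most one satisfying assignment. By adding variables fixed by unit clauses, we may assume that $d:=N/(q-a)$ is an integer. Apply Fact~\ref{fact: feige} to $\varphi$, ensuring that $d\le\eta t$. Set
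\[
  k:=a(t+d)\qquad\text{and}\qquad m:=(q-a)(t+d)=(q-a)t+N,
\]
so that $k/(k+m)=\beta$. For $j\in[q]$, let $I_j:=\{j,\ldots,j+a-1\}\subseteq[q]$, with indices taken modulo $q$.

A \emph{prefix} is an assignment to an initial segment of the variables. Given $q$ distinct prefixes $\pi_1,\ldots,\pi_q$ of equal length, we build the following covering network. It has a set node for each of the $2N$ literals, and it has $q$ copies of $\FFF$. Let $M$ be the total number of set nodes. For $i\in[q]$ and $u\in U$, let $C(i,u)$ consist of the nodes of copy $i$ whose sets contain $u$.

For each pair $(i,u)$ there is a \emph{light} element of weight $W:=\lceil k/\eta\rceil$, covered by $C(i,u)$. Let $\Gamma:=aW|U|$. There are also \emph{heavy} elements, each of weight $m+\lceil\Gamma M/\eta\rceil$. We specify them by the nodes that cover them:
\begin{enumerate}
\item[(H1)] for each variable, its two literals;
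\item[(H2)] for each clause, its literals;
\item[(H3)] for each $J\subseteq[q]$ of size $a+1$ and each $(u_i)_{i\in J}\in U^J$, the set $\bigcup_{i\in J}C(i,u_i)$;
\item[(H4)] for each $j\in[q]$, $i\notin I_j$ and $u\in U$, the set $C(i,u)$ together with the literals that $\pi_j$ makes false.
\end{enumerate}
Since $q$ is a constant, the network has polynomial size.

\begin{lemma}\label{lem: forced}
Suppose that $\varphi$ is satisfiable and that its satisfying assignment extends $\pi_j$. Then (1)~some set $T^*$ of size $m$ covers all heavy elements and all light elements of the copies outside $I_j$, and (2)~$\VAL\ge(1-\eta)\Gamma$.
\end{lemma}
\begin{proof}
For (1), let $T^*$ consist of the true literals and a perfect cover of each copy outside $I_j$. It covers (H1) and (H2). It covers (H3) because every $J$ contains an index outside $I_j$. The perfect covers take care of the elements of (H4) with index $j$. Every other prefix disagrees with the assignment and thus makes a literal of $T^*$ false. So the remaining elements of (H4) are covered too.

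For (2), consider the following lottery. With probability $1-\eta$, select perfect covers of the copies in $I_j$, which takes $at\le k$ seeds. With probability $\eta$, select one uniformly random set node. Let $|T|\le m$.

Suppose first that some heavy element is not covered by a set node of $T$. At least $\Gamma M/\eta$ of its sinks lie outside $T$, and by (1) some set node covers it. The second part of the lottery thus yields an expected increment of at least $\Gamma$.

Suppose now that $T$ covers all heavy elements. By (H1), it contains at least $N$ literals. By (H3), at most $a$ copies have an uncovered light element. So at least $q-a$ copies are covered completely, and each of them needs at least $t$ nodes. This exhausts the budget $m$. Hence $T$ consists of exactly one literal per variable and of perfect covers of exactly $q-a$ copies. By (H2), its literals form the unique satisfying assignment, so $\pi_j$ makes none of them false. By (H4), the covered copies are then those outside $I_j$. The first part of the lottery thus yields an expected increment of at least $(1-\eta)\Gamma$.
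\end{proof}

For a seed set $S$, let $c_i(S)$ be the fraction of $U$ covered by the set nodes of $S$ in copy $i$, and let $g_j(S):=\frac1a\sum_{i\in I_j}c_i(S)\in[0,1]$.

\begin{lemma}\label{lem: test}
Let $S$ be the output of the algorithm on this network. (1)~If $\varphi$ is unsatisfiable, then always $\frac1q\sum_jg_j(S)\le1-e^{-\beta}+2\eta$. (2)~If $\varphi$ is satisfiable and its satisfying assignment extends $\pi_j$, then $\E[g_j(S)]\ge1-e^{-\beta}+4\eta$.
\end{lemma}
\begin{proof}
For (1), every index lies in exactly $a$ of the sets $I_j$, so $\sum_jg_j(S)=\sum_ic_i(S)$. By Fact~\ref{fact: feige} and concavity, $\frac1q\sum_ic_i(S)\le1-e^{-k/(qt)}+\eta$. The claim follows from $k/(qt)\le\beta+\eta$.

For (2), note that $\eta\Gamma\ge k\ge1$. Lemma~\ref{lem: forced} gives $\sigma(S\mid T^*)\le k+\Gamma g_j(S)\le\Gamma(g_j(S)+\eta)$ and $\VAL-1\ge(1-2\eta)\Gamma$. The guarantee of the algorithm against $T^*$ now implies
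\[
  \E[g_j(S)]\ge\alpha(1-2\eta)-\eta\ge\alpha-3\eta\ge1-e^{-\beta}+4\eta.\qedhere
\]
\end{proof}

It remains to use Lemma~\ref{lem: test} to prune a search over prefixes, a technique familiar from work on membership comparable sets~\cite{Siv99}.

\begin{proof}[Proof of Theorem~\ref{thm: hardness}]
Fix a rational $\tau$ between $1-e^{-\beta}+2\eta$ and $1-e^{-\beta}+3\eta$. To \emph{test} $q$ prefixes, build the network, run the algorithm $K:=\lceil\eta^{-2}\ln(2qN)\rceil$ times independently, and compute the empirical mean of each $g_j$. If all $q$ means exceed $\tau$, stop and declare $\varphi$ satisfiable. By Lemma~\ref{lem: test}~(1), this answer is never wrong. Otherwise, discard one prefix whose mean is at most $\tau$. By Lemma~\ref{lem: test}~(2) and Hoeffding's inequality, a test discards a prefix of the satisfying assignment with probability at most $e^{-2\eta^2K}\le1/(2qN)$.

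Start with a list that contains only the empty prefix. In each of $N$ stages, replace every prefix by its two extensions, and then test $q$ members of the list at a time until fewer than $q$ remain. Each stage takes fewer than $q$ tests. At the end, declare $\varphi$ satisfiable if and only if an assignment on the list satisfies it.

This procedure runs in polynomial time and never accepts an unsatisfiable formula. It accepts a uniquely satisfiable formula with probability at least $1/2$. By the theorem of Valiant and Vazirani~\cite{VV86}, the existence of such a procedure implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Unknown Sets of Unknown Size}
\begin{thrm}\label{thm: profile hardness}
Let $r:(0,\infty)\to[0,1)$ be a fixed non-increasing function that violates~\eqref{eq: integral}. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, for every IC instance and every $k$, a set $S$ of at most $k$ seeds with
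\[
  \E[\sigma(S\mid T)]\ge r(|O\cup T|/k)\,\big(\sigma(O\mid T)-1\big)\qquad\text{for all }T\text{ and all }O\text{ with }1\le|O|\le k.
\]
\end{thrm}
\begin{proof}
The integrand in~\eqref{eq: integral} is non-increasing. Hence $\frac1p\sum_{i=1}^q\ln\frac1{1-r(i/p)}$ is at least its integral over $[1/p,(q+1)/p]$. We can therefore fix positive integers $p,q$ and a rational $\eta\in(0,1)$ with
\[
  p':=\sum_{i=1}^q\ln\frac1{1+2\eta-r(i/p)}>p.
\]
Given a formula $\varphi$, apply Fact~\ref{fact: feige} and set $k:=pt$ and $W:=\lceil(k+q)/\eta\rceil$. As in~\cite{FLT04}, we use copies of different weights. The covering network consists of $q$ disjoint copies of $(U,\FFF)$, and the elements of copy $i$ have weight $W_i:=W^{q-i+1}$. Define $c_i(S)$ as before, and let
\[
  Y(S):=\sum_{i=1}^q\ln\frac1{1+\eta-c_i(S)}\le q\ln\frac1\eta.
\]
If $\varphi$ is unsatisfiable and $S$ has $\ell_i$ set nodes in copy $i$, then $1+\eta-c_i(S)\ge e^{-\ell_i/t}$. Thus $Y(S)\le k/t=p$ for every set $S$ of at most $k$ seeds.

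If $\varphi$ is satisfiable, let $O_i$ be a perfect cover of copy $i$, and let $T_i:=O_1\cup\dots\cup O_{i-1}$. Then $|O_i|\le k$, $|O_i\cup T_i|/k=i/p$ and $\sigma(O_i\mid T_i)-1\ge W_i|U|$. On the other hand,
\[
  \sigma(S\mid T_i)\le k+W_i|U|c_i(S)+\sum_{j>i}W_j|U|\le W_i|U|\,(c_i(S)+\eta).
\]
The output of an algorithm as in the theorem therefore satisfies $\E[c_i(S)]\ge r(i/p)-\eta$ for all $i$. Jensen's inequality gives $\E[Y(S)]\ge p'$. Since $Y$ is bounded above by a constant, $Y(S)\ge(p+p')/2$ holds with constant probability. This distinguishes the two cases with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}
For example, $r(u)=c/(1+u)$ violates~\eqref{eq: integral} for every $c\in(0,1)$. So the ratio $\Omega(k/(k+|T|))$, which is available for each known size, cannot be attained efficiently for all sizes at once unless $\mathrm{NP}=\mathrm{RP}$.

\subsection{Deterministic Algorithms}
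By Observation~\ref{obs: existence}, some fixed set of $m+1$ seeds obtains $\OPT_1(T)$ against every $T$ of size at most $m$. By Theorem~\ref{thm: algorithm}, an efficiently computable lottery with $m+1$ seeds obtains a constant fraction of this value. An efficiently computable fixed set does not.

\begin{thrm}\label{thm: deterministic}
There is a constant $c>0$ such that, unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm returns, for every IC instance and every $m\ge1$, a set $S$ of at most $cm\ln n$ seeds with $\sigma(S\mid T)\ge n^{-c}(\OPT_1(T)-1)$ for all $T$ with $|T|\le m$.
\end{thrm}
\begin{proof}
Let $(U,\FFF)$ be a \textsc{Set-Cover} instance, and let $\nu:=|U|+|\FFF|$. For some constant $c_0\in(0,1]$, it is NP-hard to find a cover of size at most $c_0\ln\nu$ times the optimum~\cite{DS14,Mos15}. Let $c:=c_0/6$. Build a covering network with elements $U$, each of weight $\nu^4$. It has a set node for each $F\in\FFF$, and one for each set $F\setminus\{u\}$ with $u\in F\in\FFF$. Then $n\le\nu^6$. By trying all values, we may assume that $m$ is the size of an optimal cover.

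Suppose that the set nodes of the output $S$ miss an element $u$. Let $T$ be an optimal cover with $u$ deleted from each of its sets. Then $T$ covers exactly $U\setminus\{u\}$, so $\sigma(S\mid T)\le|S|\le\nu\ln\nu$. But $n^{-c}(\OPT_1(T)-1)\ge\nu^{-1}\cdot\nu^4$, a contradiction. Hence $S$ covers $U$. Replacing each node $F\setminus\{u\}$ by $F$ gives a cover of size at most $cm\ln n\le c_0m\ln\nu$.
\end{proof}

\subsection{The Submodular Threshold Model}\label{subsec: oracle}
We now assume that the algorithm is given the graph and exact value oracles for the functions $f_v$ and for $\sigma$. Let $A$ be the result of $J:=\lceil(k+m)\ln n\rceil$ greedy steps. The standard analysis~\cite{NWF78,GBLV10} gives $\sigma(A)\ge\sigma(B)-1$ for all $B$ with $|B|\le k+m$. As in Observation~\ref{obs: existence}, a random subset of $b\le|A|$ of these nodes has expected increment at least $\frac bJ(\OPT_k(T)-1)$. The next theorem shows that the factor $\ln n$ is unavoidable. For $k=1$ and large $m$, even its leading constant is optimal.

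\begin{thrm}\label{thm: oracle}
For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $n$, all $m$ with $1/c\le m\le n^c$, and all $b\ge1$. For every randomized algorithm that makes at most $n^{cm}$ value queries and returns a set $S$ of at most $b$ seeds, there are a submodular threshold instance on $n$ nodes and a set $T$ of size $m$ with
\[
  \OPT_1(T)\ge n^c\qquad\text{and}\qquad\E[\sigma(S\mid T)]\le(1+\epsilon)\,\frac{b}{m\ln n}\,\OPT_1(T).
\]
\end{thrm}

We hide $T$ in the manner of Nemhauser and Wolsey~\cite{NW78}. Behind $T$ we hide a single node $v^*$, which can be told apart from the other nodes outside $T$ only by queries that contain all of $T$.

\paragraph{The construction.}
Let $\eta:=\epsilon/10$ and $c:=\eta/4$. Set
\[
  j:=\lfloor\eta m\rfloor,\quad h:=m-j,\quad\gamma:=1-\frac1h,\quad Z:=\lfloor(1-\eta)(h-1)\ln n\rfloor,\quad\kappa:=\frac{\gamma^{j+Z}}{h^2}.
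\]
We have $m\ge4/\eta$, $\gamma^j\ge1-j/h\ge1/2$ and $\gamma\ge e^{-1/(h-1)}$. It follows that
\begin{equation}\label{eq: parameters}
  (1-3\eta)m\ln n\le Z\le m\ln n\qquad\text{and}\qquad\kappa\ge\frac{n^{\eta-1}}{2m^2}\ge\frac{n^{\eta/2-1}}2.
\end{equation}
Define $p(a):=\gamma^a$ for $0\le a\le j$, and $p(a):=\gamma^j(m-a)/h$ for $j\le a\le m$. Then
\begin{equation}\label{eq: decrements}
  p(a)-p(a+1)=\gamma^{\min\{a,j\}}/h\qquad\text{for }0\le a<m.
\end{equation}
In particular, $p$ is convex, $0\le p(a)\le\gamma^a$, and $p(m)=0$.

The graph has a set $X$ of $\lceil n/2\rceil$ sources and $W:=\lfloor n/2\rfloor$ sinks, with an arc from every source to every sink. Fix $T\subseteq X$ of size $m$ and $v^*\in X\setminus T$. For $A\subseteq X$, write $a=|A\cap T|$ and $\ell=|A\setminus T|$, and define
\begin{align*}
  Q(A)&:=\ones_{v^*\notin A}\cdot(1-\ell/Z)^+,\\
  D(A)&:=p(a)\gamma^\ell+\kappa\cdot\ones_{a=m}\cdot Q(A),\\
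  f(A)&:=1-\max\{D(A),\eta\kappa\}.
\end{align*}
Every sink has the local function $f$. Thus $\sigma(S)=|S|+(W-|S\setminus X|)f(S\cap X)$, and a query to $\sigma$ can be answered by one query to $f$.

\begin{lemma}\label{lem: submodular}
The function $f$ is monotone and submodular, takes values in $[0,1]$, and satisfies $f(\emptyset)=0$.
\end{lemma}
\begin{proof}
We show that $D$ is supermodular. That is, for distinct $u,v\in X\setminus A$, we show that the second difference $D(A\cup\{u,v\})-D(A\cup\{u\})-D(A\cup\{v\})+D(A)$ is non-negative. The function $Q$ depends only on $A\setminus T$. It is supermodular, being a product of two non-negative, non-increasing supermodular functions. There are three cases.
\begin{itemize}
\item If $u,v\notin T$, the first term of $D$ contributes $p(a)\gamma^\ell/h^2\ge0$. The contribution of the second term is non-negative because $Q$ is supermodular.
\item If $u,v\in T$, the contribution of the first term is non-negative because $p$ is convex. The second term contributes $\kappa\,\ones_{a=m-2}\,Q(A)\ge0$.
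\item If $u\in T$ and $v\notin T$, the first term contributes at least $\gamma^{j+\ell}/h^2$ by~\eqref{eq: decrements}. If $\ell\ge Z$, the second term contributes $0$. If $\ell<Z$, it contributes at least $-\kappa\ge-\gamma^{j+\ell}/h^2$.
\end{itemize}
Since $D\ge0$ and $D(X)=0$, supermodularity gives $D(A\cup\{u\})-D(A)\le D(X)-D(X\setminus\{u\})\le0$. Also $D(\emptyset)=1$. So $1-D$ has all the claimed properties, and they are preserved by truncation at $1-\eta\kappa$.
\end{proof}

Let $f_0(A):=1-\max\{\gamma^{|A|},\eta\kappa\}$. This is a valid local function that depends on neither $T$ nor $v^*$.

\begin{lemma}\label{lem: hidden}
If $(T,v^*)$ is chosen uniformly at random, then $\Pr[f(A)\ne f_0(A)]\le n^{-\eta m/2}$ for every fixed $A\subseteq X$.
\end{lemma}
\begin{proof}
Suppose that $|A|\ge2m\ln n$. Then $\ell\ge Z$, so $Q(A)=0$. By~\eqref{eq: parameters}, $D(A)\le\gamma^{|A|}\le n^{-2}\le\eta\kappa$ for large $n$. Hence $f(A)=f_0(A)$.

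Now let $|A|<2m\ln n$. If $a\le j$, then $D(A)=\gamma^{|A|}$ and again $f(A)=f_0(A)$. For large $n$, the probability that $a>j$ is at most
\[
  \binom{|A|}{j+1}\Big(\frac m{|X|}\Big)^{j+1}\le\Big(\frac{4m^2\ln n}n\Big)^{j+1}\le n^{-(j+1)/2}\le n^{-\eta m/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: oracle}]
We have $f(T)=1-\kappa$ and $f(T\cup\{v^*\})=1-\eta\kappa$. By~\eqref{eq: parameters}, $\kappa W\ge n^{\eta/2}/6$. Hence $\OPT_1(T)\ge(1-\eta)\kappa W\ge n^c$ for large $n$. Every set $S$ of at most $b$ seeds satisfies
\[
  \sigma(S\mid T)\le b+W\big(f((S\cap X)\cup T)-f(T)\big).
\]
The difference of the $f$-values is always at most $\kappa$, and it is at most $\kappa b/Z$ if $v^*\notin S$.

Choose $(T,v^*)$ uniformly at random and fix the random bits of the algorithm. Let $S_0$ be its output when all sinks have the function $f_0$. Apply Lemma~\ref{lem: hidden} to the queries of this run. Except with probability $n^{cm-\eta m/2}=n^{-cm}\le1/n$, the algorithm receives the same answers under $f$ and again returns $S_0$. Moreover, $\Pr[v^*\in S_0]\le2b/n$. Averaging over $(T,v^*)$ and the random bits, we obtain
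\[
  \E[\sigma(S\mid T)]\le\kappa Wb\Big(\frac1{\kappa W}+\frac1Z+\frac3n\Big)=(1+o(1))\,\frac{\kappa Wb}Z,
\]
since $Z\le n^{\eta/4}\ln n$. Some fixed pair $(T,v^*)$ satisfies the same bound. For this pair and large $n$,
\[
  \frac{\E[\sigma(S\mid T)]}{\OPT_1(T)}\le\frac{1+o(1)}{(1-\eta)(1-3\eta)}\cdot\frac b{m\ln n}\le(1+\epsilon)\,\frac b{m\ln n}.\qedhere
\]
\end{proof}

\section{CONCLUSION AND FUTURE WORK}
We have studied how much influence $k$ seeds can be guaranteed to add to an unknown set of at most $m$ seeds. In the Triggering model, a lottery computed in one pass over RR sets attains the ratio $1-e^{-k/(k+m)}$, up to arbitrarily small errors, against a planner who knows the set. For fixed $k/(k+m)$ and unless $\mathrm{NP}=\mathrm{RP}$, this ratio is optimal in the IC model, whether or not the benchmark knows the set. The problem also separates the Triggering model from the submodular threshold model by a logarithmic factor, although both admit the ratio $1-1/e-\epsilon$ for ordinary influence maximization.

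Several questions remain open. First, our reductions use directed IC networks, and a ratio closer to $k/(k+m)$ may be achievable in the Linear Threshold model or in undirected networks. Second, we do not know whether the factor $1/2$ in Theorem~\ref{thm: algorithm}~(3) can be removed. Third, the additive error comes from sampling, and a purely multiplicative guarantee for exponentially small increments would require a different way of accessing the network.

\end{document}
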